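# Hyperspectral Super-Resolution Beyond the Counting Bound: A Sharp Threshold for Coupled Nonnegative Block-Term Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperspectral super-resolution (HSR) reconstructs a super-resolution image (SRI) from a hyperspectral image (HSI) and a multispectral image (MSI). Zhang, Fu, Huang and Wang proposed a coupled block-term decomposition (BTD) with nonnegative factors for this task, but their identifiability theorem does not use the signs. We determine what the signs contribute when the spatial factors are sparse. Consider an $n\times n$ MSI with $K$ bands, a $p\times p$ HSI, and $R$ materials with abundance maps of rank $L$. Without sign constraints, recovery is impossible for $RL>Kn$. If each spatial factor occupies a random fraction $\rho$ of the strips of the image, we prove that nonnegative recovery has a sharp threshold at
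$$RL=\frac{K(n+p)}{2\rho}.$$
This is also the threshold for a decoder that is told all the supports. It can be of order $n^{3/2}/\log n$, and it holds even for a single panchromatic band. Below it, every global minimizer of the nonnegative least-squares criterion has error at most proportional to the noise. Constraining only the abundance maps to be nonnegative does not give this gain in general.

## 1. Introduction

A hyperspectral sensor has many bands and large pixels, while a multispectral sensor has few bands and small pixels. HSR combines the two measurements of one scene. The basic theoretical question is how complex the scene may be before the measurements stop determining it.

Coupled matrix factorization has recovery guarantees when pure pixels exist and each pixel contains few materials [6], [7]. Tensor models avoid these assumptions. Guarantees are known for the canonical polyadic model [2], the Tucker model [3], and block-term models [1], [4], [5].

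The motivation for the BTD in [1] is that its factors describe materials, so physical constraints can be imposed on them. The criterion proposed there, CNN-BTD, requires all three factors to be nonnegative. However, the accompanying theorem holds equally for signed factors. The later paper [4] constrains the abundance maps instead of their factors, and its theorems do not use signs either. To our knowledge, nonnegativity has not been shown to increase the recoverable rank in any tensor model for HSR.

In this work, we show that it does, and we compute the increase for a random sparse model. The threshold for CNN-BTD is the dense parameter count divided by the occupied fraction $\rho$. It exceeds by an unbounded factor the range available to any theorem that ignores signs. The result includes scenes in which every pixel contains every material.

The proof has two parts. First, nonnegativity makes the HSI reveal the supports of the spatial factors, even when the data contain no zeros. Second, once the supports are known, almost every remaining MSI measurement can be spent on one unknown. The results concern identifiability and global minimizers. We do not claim an efficient algorithm.

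## 2. Preliminaries and Prior Work

### 2.1. Block-Term Decomposition

A BTD with $R$ terms of rank $(L,L,1)$ has the form [8]
$$
Y_S=\sum_{r=1}^R S_r\otimes c_r,\qquad S_r=A_rB_r^\top, \tag{1}
$$
where $A_r$ and $B_r$ have $L$ columns. Here $S_r$ is the abundance map of material $r$, and $c_r$ is its spectrum.

Write $A=[A_1,\dots,A_R]$, $B=[B_1,\dots,B_R]$, $C=[c_1,\dots,c_R]$ and $F=RL$. The $f$th columns $a_f,b_f$ of $A,B$ form the $f$th *component*. Factors are *essentially unique* if they are unique up to scaling, permutation of the materials, and permutation of the components within a material.

For dense generic $p\times p$ maps and $C$ of full column rank, the terms of (1) are unique when $L<p$ and $R\le(p-L)^2$ [9]. Lemma 1 below is a sparse version of this fact.

### 2.2. Nonnegative Factorization

Call a nonnegative matrix $X$ *scattered* if
$$
Xx\ge0\quad\Longrightarrow\quad \mathbf 1^\top x\ge\|x\|_2,
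$$
with equality only when $x$ is a nonnegative multiple of a coordinate vector. This is a form of the sufficiently scattered condition. It implies full column rank, and it is preserved when nonnegative rows are added.

**Theorem 1** (Huang, Sidiropoulos and Swami [10]). *Let $X,W$ be scattered with $L$ columns. Every nonnegative factorization of $XW^\top$ with $L$ columns equals $(X,W)$ up to permutation and positive scaling.*

Indeed, such a factorization is $(XG,WG')$ with $GG'^\top=I$. The columns of $G,G'$ satisfy
$$
L=\sum_\ell(\mathbf 1^\top g_\ell)(\mathbf 1^\top g'_\ell)\ge\sum_\ell\|g_\ell\|\,\|g'_\ell\|\ge\operatorname{tr}(GG'^\top)=L .
$$
Hence each $g_\ell$ is a positive multiple of a coordinate vector.

Nonnegativity is also known to identify sparse solutions of linear systems [12], and to help in decomposing a single tensor into rank-one terms [11]. Our problem differs in that two degraded images must be decomposed jointly.

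## 3. Signal Model and Background

We use the degradation model of [1], [2], for square images. The SRI (1) has size $n\times n\times K_H$, and
$$
Y_H=\sum_r (PS_rP^\top)\otimes c_r,\qquad Y_M=\sum_r S_r\otimes P_3c_r . \tag{2}
$$
The known matrices $P\in\mathbb R^{p\times n}$ and $P_3\in\mathbb R^{K\times K_H}$ have full row rank, and $n=dp$ with an integer $d\ge2$.

The matrix $P$ blurs and downsamples: $P(\iota,i)=\varphi(i-d\iota)$. The kernel $\varphi\ge0$ is positive on $\{1-d,\dots,0\}$ and vanishes outside $\{1-d-qd,\dots,qd\}$, for an integer $q\ge0$. The Gaussian blur in [1] has $d=5$ and $q=1$. We say that row $\iota$ *sees* pixel $i$ if $P(\iota,i)>0$.

Let $\mathcal P$ denote the linear map $Y_S\mapsto(Y_H,Y_M)$. For data $\mathcal PY_S+\mathcal N$, where $\mathcal N$ is noise, the CNN-BTD criterion is
$$
\min_{A',B',C'\ge0}\ \Big\|\mathcal PY_S+\mathcal N-\mathcal P\Big(\sum_r A'_rB_r'^\top\otimes c'_r\Big)\Big\|^2. \tag{B1}
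$$
An *exact solution* is a triple of factors that reproduces (2).

The guarantees in [1], [4] require
$$2\min(\lfloor n/L\rfloor,R)+\min(K,R)\ge2R+2.$$
This forces $K\ge2$ and $F\le n+(K-2)L/2$. There are two obstacles to going much further.

**The sign-free bound.** For a component $f$ of material $r$, put $\tilde c_f=P_3c_r$. If $F>Kn$, there is $y\ne0$ with $\sum_f y_f\,b_f\otimes\tilde c_f=0$. For $0\ne u\in\ker P$, the substitution
$$
A\longmapsto A+t\,uy^\top \tag{3}
$$
preserves both images. It changes the SRI whenever $C$ and all $B_r$ have full column rank.

**The counting bound.** Suppose that $PA$, $PB$ and $C$ are given. Dense factors still have $2F(n-p)$ unknowns, while the MSI supplies $K(n^2-p^2)$ further numbers. These counts agree at
$$
F^\star=K(n+p)/2 .
$$
Strictly positive factors satisfy no active sign constraint, so zeros are needed for nonnegativity to remove this obstacle.

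## 4. Proposed Approach

### 4.1. Sparse Spatial Factors

Write $p=Nm$, with $N\ge4$ even and $m>4q$. Divide the rows of $P$ into $N$ *strips* of $m$ consecutive rows.

Component $f$ *occupies* a set $\mathcal I_f$ of strips in the first spatial direction and a set $\mathcal J_f$ in the second. The vector $a_f$ vanishes at every pixel seen by a strip outside $\mathcal I_f$. Its other entries are called *free*. The same applies to $b_f$ and $\mathcal J_f$. We call these sets the *pattern*. Criterion (B1) is given no information about the pattern or the strips.

Deleting $2q$ rows at each end of strip $\alpha$ leaves $h=m-4q$ *inner rows*. The pixels they see form its *core* $\Omega_\alpha$. A core has at least $dh$ pixels and is seen by no other strip.

In the **random model**:

- each strip belongs to each $\mathcal I_f$ and each $\mathcal J_f$ with probability $\rho$;
- the free entries have a common law $\nu$, with a density on $(0,\infty)$ and finite variance;
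- $C$ has a density on the nonnegative orthant.

All these choices are independent.

### 4.2. Identifiability

**Theorem 2.** *Fix $d,q,\nu$, an integer $K\ge1$, and $\varepsilon\in(0,1)$. There is a constant $\Gamma$, depending only on these, with the following property. Let $0<\rho\le1/3$, and if $K=1$ let also $\rho\le2/(d+1)$. Assume*
$$
m\ge\Gamma\log n,\qquad N\ge\Gamma\rho^{-1}(L+\rho^{-1})\log n,\qquad R\le\min\{K_H,(\rho p)^2/16\}. \tag{4}
$$
*Then, with probability at least $1-1/n$, the following statements hold.*

**(a)** *If $RL\le(1-\varepsilon)F^\star/\rho$, the nonnegative exact solution is essentially unique. Moreover, there is $\gamma<\infty$, depending on the scene and the sensors, such that for every $\mathcal N$ the SRI $\widehat Y_S$ of every global minimizer of (B1) satisfies*
$$\|\widehat Y_S-Y_S\|\le\gamma\|\mathcal N\|.$$

**(b)** *If $RL\ge(1+\varepsilon)F^\star/\rho$, a continuum of different SRIs arises from nonnegative exact solutions having the true pattern and the true spectra.*

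**(c)** *If $L\ge\Gamma\rho^{-4}\log n$, every entry of every $S_r$ is positive. If also $RL>Kn$, a continuum of different SRIs fits the data with the true spectra and with positive abundance maps of rank at most $L$.*

The proof is in Appendix B. By (a) and (b), nonnegativity is asymptotically worth as much as knowledge of the supports. By (c), it matters where the constraint is placed. For the same scenes, the constraint $A_r,B_r\ge0$ of [1] can succeed while the constraint $S_r\ge0$ of [4] fails.

For example, take the sensors of [1], with $K=4$ and $d=5$, and let $\rho=1/10$. The asymptotic values of $RL$ are as follows.

| Bound | $RL$ |
|---|---|
| Guarantee in [1], [4] | $n$ |
| Counting bound for dense factors | $2.4n$ |
| Upper limit without signs on the factors | $4n$ |
| Threshold of (B1) | $24n$ |

Since $\Gamma$ does not depend on $\rho$, the gain can grow with $n$. With suitable constants and enough hyperspectral bands, (4) permits $m\asymp\log n$, $\rho\asymp n^{-1/2}\log n$, $L\asymp1/\rho$ and $R\asymp n$. The recovered total rank is then of order $n^{3/2}/\log n$, even for $K=1$.

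### 4.3. Arbitrary Patterns

Part (a) follows from a criterion for a fixed pattern. Put
$$
K'=\lfloor K/2\rfloor,\qquad D_1=K(d+1)h,\qquad D_2=2Kh+2K'(d-1)h .
$$
Group the strips into *pairs* $\{1,2\},\{3,4\},\dots$, and single out one pair $\kappa_0$. An *anchoring* assigns to each component a pair $\pi(f)\subseteq\mathcal I_f$ and a pair $\kappa(f)\subseteq\mathcal J_f$ with $\kappa(f)\ne\kappa_0$.

A *tile* $(\pi,\kappa)$ consists of two pairs, with $\kappa\ne\kappa_0$. Its *row list* is $\{f:\kappa(f)=\kappa\}$, and its *column list* is $\{f:\pi(f)=\pi\}$. An item in either list is *shared* if its material appears at least twice in the two lists together. A tile with $s$ shared items is *light* if:

1. $s\le2h$;
2. for each $\alpha\in\pi$, at most $D_1-s$ items of the row list have $\alpha\in\mathcal I_f$;
3. at most $D_2-s$ items of the row list have $\pi\subseteq\mathcal I_f$;
4. the column list satisfies 2 and 3 with $\kappa,\mathcal J_f$ in place of $\pi,\mathcal I_f$.

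The pattern is *balanced* if, for every $\kappa_0$, some anchoring makes all tiles light.

**Theorem 3.** *Fix a balanced pattern with $h|\mathcal I_f|,\,h|\mathcal J_f|\ge\sigma$ for all $f$, where $\sigma$ is an integer. Suppose that $\sigma\ge L+2$ and $R\le\min\{K_H,(\sigma-L)^2\}$. For Lebesgue-almost every nonnegative choice of the free entries and of $C$, the following holds: if all $PA_r$ and $PB_r$ are scattered, then the conclusions of Theorem 2(a) are true.*

The proof is in Appendix A. It adapts two known ideas: splitting a Jacobian into blocks by specialization, as in [13], and deducing global uniqueness from local uniqueness after a deletion, as in rigidity theory [14].

## 5. Conclusions

For random sparse spatial factors, the nonnegativity constraints of CNN-BTD give a sharp recovery threshold at $RL=K(n+p)/(2\rho)$. This lies beyond the reach of sign-free arguments and includes the panchromatic case.

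The result has limits. The constant $\Gamma$ is large, $\gamma$ is not quantified, $R$ and $L$ are assumed known, and the supports follow a common system of strips. Sparsity below the scale of an HSI pixel, and efficient recovery up to the threshold, are left open.

## Appendix A. Proof of Theorem 3

Here "almost surely" (a.s.) refers to Lebesgue measure on the free entries and $C$. Almost surely, $C$ has full column rank and every $\tilde c_f$ is nonzero.

Let $\bar A,\bar B$ be the restrictions of $PA,PB$ to the inner rows. Their entries in occupied strips are images of the core entries under a surjective linear map, so we may treat them as free variables. Each column has at least $\sigma$ such entries. Put $Z_r=PS_rP^\top$ and $\bar Z_r=\bar A_r\bar B_r^\top$.

### A.1. Unmixing the HSI

**Lemma 1.** *Almost surely:*

1. *$\operatorname{rank}\sum_r t_r\bar Z_r>L$ whenever $t$ has at least two nonzero entries;*
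2. *for each $r$, the matrices $\bar Z_s$ with $s\ne r$ are linearly independent modulo $T_r=\{\bar A_rX^\top+W\bar B_r^\top:X,W\}$.*

*Proof.* Any $\sigma$ or fewer columns of $\bar B$ are a.s. independent. Fix such a $\bar B$, and fix a set of $s\ge2$ materials as the support of $t$. Let $\mathcal F$ be their components. Let $\mathcal D$ be the set of matrices $\bar A_{\mathcal F}$ with the given pattern for which $\operatorname{rank}(\bar A_{\mathcal F}\bar B_{\mathcal F}^\top)\le L$.

At a point of $\mathcal D$, some $L$ rows of the product span its row space $V$. Fix these row indices and the corresponding rows of $\bar A_{\mathcal F}$. This fixes $V$. Choose $\min(sL,\sigma)-L$ columns $\bar b_f$, $f\in\mathcal F$, that are independent modulo $V$.

Requiring the other rows of the product to lie in $V$ is a linear condition. Its rank is at least the number of free entries of the corresponding columns $\bar a_f$ in those rows. There are finitely many choices of row indices, so
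$$
\operatorname{codim}\mathcal D\ge(\sigma-L)\big(\min(sL,\sigma)-L\big)\ge\min\{2(s-1),R\}\ge s .
$$
The set $\mathcal D$ is a semialgebraic cone, so rescaling its $s$ blocks adds at most $s-1$ dimensions. The resulting set is null. This proves the first claim.

For the second, the quotient by $T_r$ is the tensor product of the quotients by the ranges of $\bar A_r$ and $\bar B_r$. The possible values of $\bar Z_s$ span all matrices supported on some $\sigma\times\sigma$ rectangle. Their image in the quotient therefore spans at least $(\sigma-L)^2\ge R$ dimensions. Taken one at a time, each $\bar Z_s$ a.s. avoids the span of the preceding ones. ∎

### A.2. The Jacobian of the MSI

Write $\mathbb R^{\Omega_\alpha}=E_\alpha\oplus U_\alpha$, where $U_\alpha$ is the common kernel of the inner rows of strip $\alpha$. Then $\dim E_\alpha=h$ and $\dim U_\alpha\ge(d-1)h$.

Fix $\kappa_0$. In this subsection, restrict $A$ to the cores, and $B$ to the cores outside $\kappa_0$. Define
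$$
\mathcal L_{\kappa_0}(\dot A,\dot B)=\sum_f(\dot a_f\otimes b_f+a_f\otimes\dot b_f)\otimes\tilde c_f ,
$$
where $\dot a_f\in\bigoplus_{\alpha\in\mathcal I_f}U_\alpha$ and $\dot b_f\in\bigoplus_{\beta\in\mathcal J_f\setminus\kappa_0}U_\beta$.

**Lemma 2.** *The map $\mathcal L_{\kappa_0}$ is a.s. injective.*

*Proof.* Its minors are polynomials in the free entries and in $P_3C$, so one injective instance suffices. Choose an anchoring with light tiles. Set $a_f=0$ outside $\pi(f)$ and $b_f=0$ outside $\kappa(f)$, keeping the domain of $\mathcal L_{\kappa_0}$ unchanged.

The map is now block diagonal, with one block for each tile $(\pi,\kappa)$. That block acts on $\dot a_f|_\pi$ for $f$ in the row list and on $\dot b_f|_\kappa$ for $f$ in the column list. A finite intersection of nonempty Zariski-open sets is nonempty. Hence we may choose the remaining values separately for each block.

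Write $\pi=\{\alpha_1,\alpha_2\}$ and $\kappa=\{\beta_1,\beta_2\}$. Put $E_\pi=E_{\alpha_1}\oplus E_{\alpha_2}$, and define $E_\kappa$ likewise. The target of the block contains the following independent subspaces, for $i,j\in\{1,2\}$ and $1\le k\le K$. We allocate them to the two lists.

- $U_{\alpha_i}\otimes E_\kappa\otimes e_k$ goes to the row list.
- $E_\pi\otimes U_{\beta_j}\otimes e_k$ goes to the column list.
- $U_{\alpha_i}\otimes U_{\beta_j}\otimes e_k$ goes to the row list if $k\le K'$, and to the column list if $K'<k\le2K'$. If $K$ is odd and $k=K$, it goes to the row list when $i=j$, and to the column list otherwise.

Fix bases of $E_\kappa,U_{\beta_1},U_{\beta_2}$. A *slot* is a tensor $v\otimes e_k$ with $v$ in one of these bases. It is *available* to $\alpha_i$ if $U_{\alpha_i}\otimes v\otimes e_k$ was allocated to the row list. At least $D_2$ slots are available to both strips. At least $D_2+(K-2K')(d-1)h=D_1$ are available to each.

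Assign slots to the row list in three rounds:

1. Give the shared items distinct slots in $E_\kappa\otimes e_1$.
2. Give the other items occupying both strips distinct unused slots available to both.
3. Separately for $i=1,2$, give the remaining items occupying $\alpha_i$ distinct slots that are available to $\alpha_i$ and unused in rounds 1 and 2.

Lightness makes each round possible. If $f$ receives $v\otimes e_k$, set $b_f=v$ and $\tilde c_f=e_k$. Treat the column list symmetrically, choosing $a_f$ and $\tilde c_f$. The spectra are assigned consistently, because a material that appears more than once always receives $e_1$.

Each summand of the domain now maps injectively into its own independent part of the target. Thus the block is injective. ∎

Take $\dot a_f=y_fu$ with $0\ne u\in U_\alpha$, and do the same for $\dot b_f$ with $\alpha\notin\kappa_0$. Lemma 2 shows that, for every strip $\alpha$, each of the families
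$$
\{b_f\otimes\tilde c_f:\alpha\in\mathcal I_f\},\qquad\{a_f\otimes\tilde c_f:\alpha\in\mathcal J_f\} \tag{5}
$$
is linearly independent, even after restriction to the cores.

### A.3. Global uniqueness

Let $(A',B',C')$ be a nonnegative exact solution.

**Step 1: low-resolution factors.** By Lemma 1, the $Z_r$ are independent, so the spectral unfolding of $Y_H$ has rank $R$. The matrices $Z'_r=PA'_r(PB'_r)^\top$ therefore form a basis of their span. Each has rank at most $L$, so it is a multiple of some $Z_s$. The multiple is positive by nonnegativity. After permutation and scaling, $Z'_r=Z_r$ and $C'=C$. By Theorem 1, we may further arrange that
$$PA'=PA,\qquad PB'=PB.$$

**Step 2: supports.** If row $\iota$ belongs to a strip outside $\mathcal I_f$, then $(Pa'_f)(\iota)=0$. Since $a'_f\ge0$, it vanishes at every pixel seen by $\iota$. The same holds for $b'_f$. Thus $A',B'$ have all the zeros prescribed by the pattern.

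**Step 3: cores.** Fix $\kappa_0$ and restrict the factors as in A.2. Consider the polynomial map sending their free entries and $P_3C$ to the following data: $P_3C$, the inner-row measurements of these factors, and the restricted MSI.

The kernel of its differential is the kernel of $\mathcal L_{\kappa_0}$. By Lemma 2 the map is generically finite, so its fiber through the true point is a.s. finite. Hence the restriction of $A'$ to the cores belongs to a finite list. This list does not depend on the entries of $B$ in the cores of $\kappa_0$.

Let $\iota$ be an inner row of a strip $\beta\in\kappa_0$. Apply it to the second mode of the MSI. Since $PB'=PB$, we obtain
$$
\sum_{f:\,\beta\in\mathcal J_f}\bar b_f(\iota)\,(a'_f-a_f)\otimes\tilde c_f=0
$$
on the cores. The coefficients $\bar b_f(\iota)$ are free variables that do not affect the finite list. For each member of the list, the equation either holds term by term or confines these coefficients to a proper subspace.

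By Fubini's theorem, a.s. $a'_f=a_f$ on the cores whenever $\beta\in\mathcal J_f$. Letting $\kappa_0$ and $\beta$ vary gives $A'=A$ on all cores.

**Step 4: all pixels.** Take a pixel $j$ and a strip $\beta$ that sees it. By Steps 2 and 3, column $j$ of the MSI gives
$$
\sum_{f:\,\beta\in\mathcal J_f}\big(b'_f(j)-b_f(j)\big)\,a_f\otimes\tilde c_f=0
$$
on the cores. Independence in (5) yields $B'=B$. The same argument for rows then yields $A'=A$.

### A.4. Stability

We show that $\|Y-Y_S\|\le\gamma_0\|\mathcal P(Y-Y_S)\|$ for some $\gamma_0$ and all tensors $Y$ of the form (1) with nonnegative factors. A minimizer of (B1) has $\|\mathcal P(\widehat Y_S-Y_S)\|\le2\|\mathcal N\|$, so $\gamma=2\gamma_0$ then works.

Suppose instead that $\|\mathcal P(Y^j-Y_S)\|=o(\|Y^j-Y_S\|)$ along a sequence $Y^j\ne Y_S$. Every column of $P$ is nonzero, so the norm of a nonnegative tensor is at most a constant times that of its HSI. Thus $Y^j$ is bounded.

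Normalize the columns of $PB^j$ and $C^j$ to have sum one, moving all scales, including zeros, into $A^j$. By nonnegativity the factors are bounded, as in [15]. Every limit point is an exact solution. By A.3, after passing to a subsequence, permuting and rescaling, the factors converge to $(A,B,C)$, and $PB^j,C^j$ have the true column sums.

Let $(\dot A,\dot B,\dot C)\ne0$ be a limit of the normalized factor differences. It changes neither image to first order. Also $\dot A,\dot B$ are nonnegative at the zeros of $A,B$, and the columns of $P\dot B$ and $\dot C$ sum to zero.

The HSI equation is $\sum_r(\dot Z_r\otimes c_r+Z_r\otimes\dot c_r)=0$. It gives $\dot C=CM$ and $\dot Z_r=-\sum_sM_{rs}Z_s$ for some matrix $M$. On the inner rows, $\dot Z_r$ lies in $T_r$. Lemma 1 makes $M$ diagonal, and the column sums give $M=0$. Hence $\dot C=0$, and for each $r$ there is a matrix $G$ with
$$
P\dot A_r=PA_rG,\qquad P\dot B_r=-PB_rG^\top .
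$$

For small $t>0$, we have $PA_r(I+tG)\ge0$. Scatteredness gives $\mathbf 1^\top x\ge\|x\|_2\ge x_\ell$ for the $\ell$th column $x$ of $I+tG$. So the off-diagonal entries in each column of $G$ have a nonnegative sum, which is zero only if they all vanish. Similarly, $PB_r(I-tG^\top)\ge0$ makes every off-diagonal row sum nonpositive. Therefore $G$ is diagonal, and the column sums of $P\dot B$ give $G=0$.

Now $P\dot A=P\dot B=0$. As in Step 2, $\dot A,\dot B$ have the zeros of the pattern. Lemma 2 gives $\dot A=0$ on the cores. As in Step 4, (5) gives $\dot B=0$ and then $\dot A=0$. This is a contradiction. ∎

## Appendix B. Proof of Theorem 2

We take $\Gamma$ sufficiently large throughout. Note that $R\le n^2$ and $F\le n^3$.

### B.1. Scatteredness

A related condition for signed Bernoulli–Gaussian factors is studied in [17]. We need the following estimate, uniformly in $\rho$.

**Lemma 3.** *Let $\rho\le1/3$ and $w_\ell=\xi_\ell\eta_\ell$, where $\xi_\ell$ is Bernoulli$(\rho)$, $\eta_\ell\ge0$, $\mathbb E\eta_\ell=1$, $\mathbb E\eta_\ell^2\le\Lambda$, and all variables are independent. If $x$ has a negative entry and $\mathbf 1^\top x\le\|x\|_2$, then*
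$$\Pr(w^\top x<0)\ge c\rho/\Lambda,$$
*where $c>0$ is absolute.*

*Proof.* If $x$ has positive entries, replace a largest one by zero. Call the resulting vector $z$, and scale so that $\|z\|_2=1$. By independence, $\Pr(w^\top x<0)\ge\frac23\Pr(w^\top z<0)$.

Let $t\ge0$ be the removed entry, with $t=0$ if none was removed. Put $s=(\mathbf 1^\top z)_+$ and $\zeta=(\max_\ell z_\ell)_+$. Then $s\le\sqrt{1+t^2}-t$ and $\zeta\le t$. Hence $s\le1$ and $\zeta s\le1/2$.

Let $X=\sum_\ell z_\ell(\rho-w_\ell)$. We have $\mathbb EX^2\le\rho\Lambda$, and $X>\rho s$ implies $w^\top z<0$. By the Cauchy–Schwarz inequality, it suffices to prove $\mathbb E(X-\rho s)_+\ge c'\rho$ for an absolute $c'>0$. By Jensen's inequality, it suffices to find an index set $T$ with
$$
\mathbb E(X_T-\rho s)_+\ge c'\rho,\qquad X_T=\sum_{\ell\in T}z_\ell(\rho-\xi_\ell). \tag{6}
$$
Let $\theta>0$ be an absolute constant with $\theta^2\le10^{-7}$, to be fixed in Case 1.

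*Case 1: $T=\{\ell:|z_\ell|<\theta\}$ has $\|z_T\|_2\ge0.1$.* The variance $v$ of $X_T$ lies in $[\rho/150,\rho]$, and $\mathbb EX_T^4\le\theta^2v+3v^2$. Hölder's inequality gives
$$
\mathbb E(X_T)_+=\tfrac12\mathbb E|X_T|\ge\frac{\rho}{300\sqrt{\theta^2+3\rho}} .
$$
If $\rho\le10^{-7}$, this is at least $2\rho$, and (6) follows.

If $\rho>10^{-7}$, note that $2\rho/\sqrt v\le15$. The Berry–Esseen theorem gives $\Pr(X_T\ge2\rho)\ge\Phi(-15)-\theta/\sqrt v$, where $\Phi$ is the standard normal distribution function. Fix $\theta$ so small that this is at least $\Phi(-15)/2$. Again (6) follows.

*Case 2: otherwise.* Take $T=\{\ell:|z_\ell|\ge\theta\}$. Then $|T|\le\theta^{-2}$ and $\|z_T\|_2^2\ge0.99$. Let $\Sigma_+$ and $\Sigma_-$ be the sums of $|z_\ell|$ over the positive and negative entries in $T$. We have
$$
\Sigma_++\Sigma_-\ge0.99,\qquad \zeta\Sigma_++\Sigma_-^2\ge0.99,\qquad \Sigma_-\le1/\theta .
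$$
With probability at least $(2/3)^{1/\theta^2}$, all $\xi_\ell$ at the positive entries of $T$ vanish. On that event,
$$
X_T-\rho s=V-\rho(\Sigma_-+s-\Sigma_+),\qquad V=\sum_{\ell\in T,\ z_\ell<0}|z_\ell|\xi_\ell .
$$
If $\Sigma_+\ge s+0.1$, the conditional mean is at least $0.1\rho$, which gives (6).

Otherwise $\zeta\Sigma_+\le0.6$, so $\Sigma_-\ge0.6$. Also $s-\Sigma_+\le\Sigma_-+0.01$. Hence $X_T-\rho s\ge V-2.1\rho\Sigma_-$, and there are two possibilities.

- If $\rho\le\theta^2/5$, a specified negative entry has $\xi_\ell=1$ with probability $\rho$. The right side is then at least $\theta/2$.
- If $\rho>\theta^2/5$, all negative entries have $\xi_\ell=1$ with probability at least $(\theta^2/5)^{1/\theta^2}$. The right side is then at least $0.3\Sigma_-$.

Both give (6). ∎

We use the $\epsilon$-net theorem [16] for homogeneous open half-spaces of $\mathbb R^L$. It states that $c_0\tau^{-1}\big(L\log(2/\tau)+\log(1/\delta)\big)$ independent samples from a distribution meet every such half-space of probability at least $\tau$, with probability at least $1-\delta$. Here $c_0$ is absolute.

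Take one inner row of $PA_r$ from each strip. These $N$ rows are independent and identically distributed. After a common rescaling they satisfy Lemma 3, with $\Lambda$ depending only on $\nu$.

Apply the net theorem with $\tau=c\rho/\Lambda$ and $\delta=n^{-10}$, as (4) permits. Every $x$ with a negative entry and $PA_rx\ge0$ then satisfies $\mathbf 1^\top x>\|x\|_2$. The scatteredness condition is automatic for $x\ge0$. Thus all $PA_r$ and $PB_r$ are scattered, except with probability $2n^{-8}$.

Chernoff's inequality also gives, except with probability $n^{-5}$,
$$
|\mathcal I_f|,\ |\mathcal J_f|\ge(1-\varepsilon/4)\rho N\quad\text{for all }f. \tag{7}
$$
We may therefore take $\sigma=\lceil\rho p/2\rceil$. By (4), $L\le\rho p/4$, so $\sigma\ge L+2$ and $R\le(\sigma-L)^2$.

### B.2. Part (a)

By Theorem 3, it remains to show that the pattern is balanced. Fix $\kappa_0$. Choose each anchor uniformly among the permitted pairs that the component fully occupies. If there is none, choose uniformly among all permitted pairs. For each anchor, this exception has probability at most $(1-\rho^2)^{N/2-1}\le n^{-10}$.

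By symmetry, the anchors are uniform and independent. Moreover, $\kappa(f)$ is independent of $\mathcal I_f$, and $\pi(f)$ is independent of $\mathcal J_f$.

Fix a tile. The count in condition 2 is binomial, with mean at most
$$
\frac{\rho F}{N/2-1}\le(1-\varepsilon)K(d+1)m\,\frac{N}{N-2}\le\Big(1-\frac{3\varepsilon}4\Big)D_1 .
$$
The count in condition 3 has an additional factor $\rho$ in its mean. We have $\rho D_1\le D_2$: for $K\ge2$ because $D_2\ge2D_1/3$, and for $K=1$ because $\rho\le2/(d+1)$.

By Chernoff's inequality, the two counts are at most $(1-\varepsilon/2)D_1$ and $(1-\varepsilon/2)D_2$, except with probability $n^{-10}$. The same holds for the column list.

Let $Q_r$ be the number of appearances of material $r$ in the two lists. The $Q_r$ are independent, and each is a sum of independent indicators with total mean at most $\lambda=6L/N$. Since $e\lambda\le1$,
$$
\mathbb E\exp\big(Q_r1_{\{Q_r\ge2\}}\big)\le1+\sum_{j\ge2}\frac{(e\lambda)^j}{j!}\le1+(e\lambda)^2 .
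$$
The number of shared items is $s=\sum_rQ_r1_{\{Q_r\ge2\}}$. By (4) and the bound on $F$,
$$\frac{RL^2}{N^2}\le \frac{K(d+1)m}{2\Gamma\log n}.$$
Markov's inequality now gives
$$
\Pr(s>\varepsilon h/4)\le\exp\big(300RL^2/N^2-\varepsilon h/4\big)\le n^{-10}.
$$
Since $D_1,D_2\ge2h$, these bounds make the tile light. A union bound over $\kappa_0$, the anchors and the tiles proves (a).

### B.3. Part (b)

Let $U'_\alpha$ be the space of vectors in $\ker P$ supported on $\Omega_\alpha$. At most $m$ rows see this core, so
$$\dim U'_\alpha\ge dh-m\ge(1-\varepsilon/8)(d-1)m.$$
Keep $C$ fixed. Vary each $a_f$ along $\bigoplus_{\alpha\in\mathcal I_f}U'_\alpha$, and each $b_f$ likewise. This preserves the pattern, $PA$, $PB$ and the HSI. By (7), the number of variables is at least
$$
2F(1-\varepsilon/4)(1-\varepsilon/8)\rho(n-p)>K(n^2-p^2).
$$

Every resulting change of the MSI is annihilated by $P\otimes P\otimes I$, whose kernel has dimension $K(n^2-p^2)$. The differential in these variables a.s. has its maximal rank at the true point, so its rank is locally constant. By the constant rank theorem, the exact solutions contain a manifold of positive dimension through that point.

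The varied entries are positive, so nearby solutions are nonnegative. They give distinct SRIs. Indeed, the SRI and $C$ determine each $S_r$. Since $PB_r$ has full column rank, $S_rP^\top=A_r(PB_r)^\top$ then determines $A_r$, and $B_r$ is determined similarly.

### B.4. Part (c)

Each pixel is seen by at most two strips. Hence $\Pr(a_f(i)b_f(j)>0)\ge\rho^4$, and
$$\Pr(S_r(i,j)=0)\le e^{-\rho^4L}\le n^{-10}.$$
A union bound over at most $n^4$ entries shows that all abundance maps are positive. If $F>Kn$, substitution (3) preserves the data and the rank bounds, changes the SRI, and preserves positivity of the maps for all small $t$.

The failure probabilities in this appendix sum to less than $1/n$. ∎
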